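# Memoryless Control and Allocation under Convex Constraints: How Much Actuator Rate Can Preview and Memory Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller for safe landing selects its input from a convex set that moves with the state or with the commanded force and torque, and it must do so without slewing the actuators too fast. This article compares memoryless feedback with dynamic controllers and with planners that know the future. The measure is the worst-case input rate over all state or command paths of bounded speed, with the constraints met exactly.

For $m$ inputs with individual rate limits and arbitrary convex constraints, we prove that some memoryless feedback needs at most $(m+1)/2$ times the rate of the best planner. No factor below $m/2$ is valid in general.

For allocation of 6 forces and torques over the entire attainable set, we construct a memoryless allocator that is within a factor 47 of the best planner for any number of actuators, provided that boundary commands have unique realizations. This condition holds for every convex actuator body, polytopic or not, and almost every allocation matrix.

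Without this condition, giving up a fraction $\varepsilon$ of a command set of fixed shape brings memoryless allocation within a factor $O(\log(1/\varepsilon))$ of the best causal allocator on the full set. For some convex actuator sets, the logarithm is necessary. Minimum-norm allocation has no comparable guarantee, even with 4 actuators.

**Keywords:** constrained control, control allocation, rate limits, control barrier functions, Lipschitz selection

## 1 Introduction

Landing on a small celestial body requires a spacecraft to respect state and actuator constraints while it corrects for uncertain gravity. Arenas-Uribe et al. (2026) divide this task into 2 layers. The upper layer treats the force and torque $\mu\in\mathbb R^6$ as the state of an integrator, following Rabiee and Hoagg (2024), and constrains it with a control barrier function (CBF). The lower layer maps $\mu$ to actuator inputs by a memoryless quadratic program (QP). They work with polytopic actuator sets and propose general convex sets as future work.

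The division loses nothing if actuators move instantly. Real actuators have rate limits, and an allocator with no memory might demand rates that a more elaborate one would avoid. This concern motivates incremental, dynamic, and predictive allocation (Durham and Bordignon, 1996; Härkegård, 2004; Zaccarian, 2009; Tohidi and Yildiz, 2020; Demir et al., 2026). Franchi and Mizzoni (2026) study the failure of pseudoinverse allocation at propeller reversals. A parallel concern arises for CBF filters, whose QP solutions need not be Lipschitz (Morris et al., 2015; Mestres et al., 2025). We know of no work in this literature that bounds how much rate memory or preview can save over the *best* memoryless law for general convex constraints.

Mathematically, a memoryless law is a Lipschitz selection of a set-valued map. If the constraint set is Lipschitz in the Hausdorff metric, then its Steiner point is such a selection (Przesławski and Yost, 1989). That hypothesis is far from necessary. Fefferman and Shvartsman (2018) proved that a map with compact convex values in $\mathbb R^m$ has a Lipschitz selection if it has one, with a uniform constant, on every set of $2^m$ points. By visiting such points along a path, one deduces that the value of preview is bounded by some function of $m$. Their theorem gives neither its size nor a bound that is uniform in the number of actuators.

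This article determines that function to within $1/2$ and gives bounds that do not depend on the number of actuators. Section 4 contains the main result: planned inputs, one for each path of a fixed duration, can be converted into a single memoryless feedback. No constraint qualification or continuity of the constraints is assumed. The construction averages a gradient, as do the Steiner point and the functional Steiner point of Sellke (2020). The new step is to apply this average to an infimum of support functions over all histories. The infimum is not convex, but it is Lipschitz in the state.

Section 5 gives the bound 47 for allocation. It combines interpolation along chords with averaging of the kind used in Lipschitz extension (Whitney, 1934; Lee and Naor, 2005). Section 6 shows that memory is worth a logarithm. The upper bound uses the averaging idea behind random tree embeddings (Bartal, 1996). The lower bound uses a Hardy inequality and is related to the planar obstruction of Naor and Schechtman (2007). Section 7 returns to landing.

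## 2 Notation

The 2-norm is $\|\cdot\|$, and $B(y,r)$ is its closed ball with center $y$ and radius $r$. The 1-norm and $\infty$-norm are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The standard basis vectors are $e_i$.

Input rates are measured by a norm $|\cdot|$ on $\mathbb R^m$, called the *rate norm*, whose dual norm is $|\cdot|_*$. After scaling the inputs, individual rate limits correspond to $|\cdot|=\|\cdot\|_\infty$.

For a set $\mathcal A$, the boundary is $\operatorname{bd}\mathcal A$ and the support function is $\sigma_{\mathcal A}(\theta)\triangleq\sup_{u\in\mathcal A}\theta^\top u$.

## 3 Problem Formulation

### 3.1 Constraint Sets

Let $(X,\operatorname{dist})$ be a metric space in which any 2 points are joined by a shortest curve whose length is their distance. Examples include convex sets and $\mathbb R^3\times\mathrm{SO}(3)$. Let $\mathcal U\subset\mathbb R^m$ be compact and convex, with diameter $D$ in the rate norm. For each $y\in X$, let $\Gamma(y)\subseteq\mathcal U$ be nonempty, closed, and convex.

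**Example 1 (safety filter).** Let $y$ be the measured state, including any gravity estimate. Let $\Gamma(y)$ be the set of admissible inputs that satisfy a family of CBF inequalities. Convex performance requirements can be included in $\Gamma(y)$.

**Example 2 (allocation).** Let $M\in\mathbb R^{d\times m}$, and assume that the attainable set $\Phi\triangleq M\mathcal U$ has nonempty interior. Let $X\subseteq\Phi$ be a compact convex command set with the 2-norm distance, and let $\Gamma=\Upsilon$, where
$$\Upsilon(\mu)\triangleq\{u\in\mathcal U: Mu=\mu\}.$$
For pose control, $d=6$.

### 3.2 Rate-Limited Control Problem

A *path* of duration $T<\infty$ is a 1-Lipschitz map $x:[0,T]\to X$. An *$L$-lift* of $x$ is an input $u:[0,T]\to\mathbb R^m$ that meets the following objectives:

- **(O1)** For all $t$, $u(t)\in\Gamma(x(t))$.
- **(O2)** For all $s$ and $t$, $|u(t)-u(s)|\le L\,|t-s|$.

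A rule that assigns a lift to each path is *causal* if paths that agree on $[0,t]$ receive lifts that agree on $[0,t]$. A *selection* is a map $\kappa$ such that $\kappa(y)\in\Gamma(y)$ for all $y$. Consider the following optimal rates:

- $L_{\rm p}$ (preview) is the infimum of the $L$ such that every path has an $L$-lift.
- $L_{\rm c}$ (causal) is the infimum of the $L$ such that a causal rule assigns an $L$-lift to every path.
- $L_{\rm s}$ (static) is the infimum of the Lipschitz constants of selections.

A selection gives the causal rule $u(t)=\kappa(x(t))$, so
$$L_{\rm p}\le L_{\rm c}\le L_{\rm s}.$$
If $L_{\rm s}$ is finite, then it is attained, because $\prod_y\Gamma(y)$ is compact and Lipschitz bounds survive pointwise limits. We write $L_{\rm s}(X)$, and similarly for the others, when the domain matters.

The problem is to reverse these inequalities. In Example 2, the paths are exactly the commands in $X$ generated by an integrator $\dot\mu=\zeta$ with $\|\zeta\|\le1$. In Example 1, the paths are all bounded-speed motions of the measured state, whether or not they solve the plant equations.

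## 4 Memoryless Feedback from Planned Inputs

This section constructs a selection from finite-horizon lifts and then shows that the resulting factor is nearly exact.

### 4.1 Worst-History Support Function

Let $T>0$ and $L\geq0$, and assume that every path of duration $T$ has an $L$-lift. Shorter paths then have $L$-lifts, because they can be extended by a constant.

For a path $x$ of duration $\tau\le T$, let $R(x)$ be the set of terminal values of its $L$-lifts. This is a nonempty subset of $\Gamma(x(\tau))$. Define
$$W_\tau(y,\theta)\triangleq\inf\{\sigma_{R(x)}(\theta): x\text{ has duration }\tau\text{ and ends at }y\}.$$
Prefixing a constant piece to $x$ cannot enlarge $R(x)$, so $W_\tau$ is nonincreasing in $\tau$. All values $W_\tau(y,\theta)$ lie between the minimum and maximum of $\theta^\top u$ on $\mathcal U$. Hence, for fixed $\theta$, any 2 of them differ by at most $D|\theta|_*$. Define
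$$W(y,\theta)\triangleq\frac1T\int_0^TW_\tau(y,\theta)\,{\rm d}\tau.$$

**Proposition 1.** For all $y,z\in X$, the following statements hold:

(a) $W(y,\cdot)$ is Lipschitz, and $\nabla_\theta W(y,\theta)\in\Gamma(y)$ for almost all $\theta$.

(b) For all $\theta$, $|W(y,\theta)-W(z,\theta)|\le(L+D/T)\operatorname{dist}(y,z)\,|\theta|_*$.

*Proof.* To prove (a), note that $R\subseteq\Gamma(y)$ implies $\sigma_R(\theta+\eta)\le\sigma_R(\theta)+\sigma_{\Gamma(y)}(\eta)$. Taking the infimum over paths and averaging over $\tau$ gives
$$W(y,\theta+\eta)\le W(y,\theta)+\sigma_{\Gamma(y)}(\eta).$$
Thus, $W(y,\cdot)$ is Lipschitz and hence differentiable almost everywhere. At each point of differentiability, $\eta^\top\nabla_\theta W\le\sigma_{\Gamma(y)}(\eta)$ for all $\eta$. Since $\Gamma(y)$ is closed and convex, it contains the gradient.

To prove (b), let $\ell\triangleq\operatorname{dist}(y,z)$. If $\ell>T$, then the difference is at most $D|\theta|_*\le(D/T)\ell|\theta|_*$.

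Now let $\ell\le T$ and $\tau\le T-\ell$. Take a path $x$ of duration $\tau$ that ends at $y$, and append a shortest curve from $y$ to $z$ to obtain $x'$. Every $L$-lift of $x'$ restricts to an $L$-lift of $x$. Hence, each point of $R(x')$ is within $L\ell$ of a point of $R(x)$, which implies
$$W_{\tau+\ell}(z,\theta)\le W_\tau(y,\theta)+L\ell|\theta|_*.$$
Integrating over $\tau\in[0,T-\ell]$ yields
$$T\big(W(z,\theta)-W(y,\theta)\big)\le TL\ell|\theta|_*+\int_0^\ell W_\tau(z,\theta)\,{\rm d}\tau-\int_{T-\ell}^TW_\tau(y,\theta)\,{\rm d}\tau.$$
The last 2 terms together are at most $\ell D|\theta|_*$. Exchanging $y$ and $z$ completes the proof. ∎

### 4.2 Memoryless Feedback

The following theorem is the main result.

**Theorem 1.** Assume that every path of duration $T>0$ has an $L$-lift. Then, there is a selection $\kappa$ such that for all $y,z\in X$,
$$|\kappa(y)-\kappa(z)|\le K\,(L+D/T)\operatorname{dist}(y,z),$$
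where $K$ can be taken as follows:

(a) $K=(m+1)/2$ if the rate norm is $\|\cdot\|_\infty$.

(b) $K=m$ for an arbitrary rate norm.

(c) $K=\sqrt{\min\{m,\ 1+\dim\Gamma(y)+\dim\Gamma(z)\}}$ if the rate norm is $\|\cdot\|$.

In particular, with individual rate limits,
$$L_{\rm p}\le L_{\rm c}\le L_{\rm s}\le\frac{m+1}{2}L_{\rm p}.\tag{1}$$

*Proof.* Let $\lambda\triangleq(L+D/T)\operatorname{dist}(y,z)$. For a convex body $E\subset\mathbb R^m$, define
$$\kappa(y)\triangleq\frac1{\operatorname{vol}E}\int_E\nabla_\theta W(y,\theta)\,{\rm d}\theta.$$
Proposition 1(a) and convexity imply that $\kappa(y)\in\Gamma(y)$. Let $n$ be the outer unit normal of $E$. The divergence theorem and Proposition 1(b) imply that for all $\eta$,
$$\eta^\top\big(\kappa(y)-\kappa(z)\big)\le\frac{\lambda}{\operatorname{vol}E}\int_{\operatorname{bd}E}|\theta|_*\,|\eta^\top n|\,{\rm d}S.\tag{2}$$

To prove (a), let $E=[-1,1]^m$ and $\eta=\pm e_i$. Only the 2 faces $\theta_i=\pm1$ contribute to (2). Their total area is $2^m=\operatorname{vol}E$, and the mean of $\|\theta\|_1$ on them is $1+(m-1)/2$.

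To prove (b), let $E$ be the unit ball of $|\cdot|_*$, and let $\eta\in E$. On $\operatorname{bd}E$, we have $|\theta|_*=1$ and $|\eta^\top n|\le\theta^\top n$. The integral of $\theta^\top n$ is $m\operatorname{vol}E$.

To prove (c), let $g$ be a standard Gaussian vector, and use instead the selection $\kappa(y)\triangleq\mathbb E\,\nabla_\theta W(y,g)$. Let $P$ be the orthogonal projection onto the span of $\Gamma(y)-\Gamma(z)$. Its rank is at most $K^2$. If $P\eta=0$, then $\eta^\top u$ is constant on $\Gamma(y)\cup\Gamma(z)$, so adding $\eta$ to $\theta$ shifts $W(y,\theta)$ and $W(z,\theta)$ equally. Thus,
$$|W(y,g)-W(z,g)|=|W(y,Pg)-W(z,Pg)|\le\lambda\|Pg\|.$$
For a unit vector $\eta$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\eta^\top\big(\kappa(y)-\kappa(z)\big)=\mathbb E\big[(W(y,g)-W(z,g))\,\eta^\top g\big]\le\lambda\sqrt{\operatorname{rank}P}.$$

Finally, (1) follows from (a) by letting $T\to\infty$ and $L\downarrow L_{\rm p}$. ∎

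The horizon can be short. If $T=D/L$, which is the time for one full actuator stroke, then (a) gives a feedback with Lipschitz constant $(m+1)L$.

The next result shows that the factor in (1) is optimal to within $1/2$, even for a box with at most one affine constraint per state.

**Proposition 2.** For each $m\ge2$, there is a problem with $\mathcal U=[0,1]^m$ and rate norm $\|\cdot\|_\infty$ such that $L_{\rm p}\le2/m^2$ and $L_{\rm s}\ge L_{\rm c}\ge1/m$.

*Proof.* Let $X$ be the convex hull of $0,e_1,\ldots,e_m$ with the 1-norm distance. Define
$$\Gamma(0)\triangleq\Big\{u\in\mathcal U:\sum_iu_i\ge1\Big\},\qquad\Gamma(e_i)\triangleq\{u\in\mathcal U:u_i\le0\},$$
and let $\Gamma=\mathcal U$ elsewhere.

A causal rule that starts at $0$ has $u_i\ge1/m$ for some $i$. The path can then reach $e_i$ in unit time, so $L_{\rm c}\ge1/m$.

Next, fix a path. Let $\tau_i(t)$ be the distance from $t$ to the set of times at which $x=e_i$, with $\tau_i=\infty$ if this set is empty. Then,
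$$u_i(t)\triangleq\min\{1,\,2\tau_i(t)/m^2\}$$
is $2/m^2$-Lipschitz and vanishes when $x=e_i$.

It remains to check the times at which $x(t)=0$. Each $e_i$ has distance 1 from $0$, and distinct $e_i$ have distance 2 from each other. Thus, in either time direction, the $j$th distinct $e_i$ is reached no sooner than $2j-1$. It follows that the sorted values $\tau_i(t)$ are at least $1,1,3,3,5,5,\ldots$. The first $m$ terms of this list are each at most $m\le m^2/2$, and their sum is at least $m^2/2$. Hence, $\sum_iu_i(t)\ge1$. ∎

## 5 Allocation with Any Number of Actuators

This section considers Example 2 with $X=\Phi$. The linear structure of $\Upsilon$ removes the dependence on $m$ for almost every allocation matrix.

### 5.1 Extension from the Boundary

Let $b$ be a continuous selection of $\Upsilon$ on $\operatorname{bd}\Phi$, and let $s(y)$ be the distance from $y\in\Phi$ to $\operatorname{bd}\Phi$. Almost every interior point $y$ has a unique nearest boundary point $p(y)=y-s(y)\nabla s(y)$. Let $q(y)$ be the other end of the chord through $p(y)$ and $y$, and define
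$$g(y)\triangleq b(p(y))+\frac{s(y)}{\|q(y)-p(y)\|}\big(b(q(y))-b(p(y))\big).\tag{3}$$
The map $g$ is measurable. It takes values in $\mathcal U$ by convexity, and $Mg(y)=y$.

For an interior point $\mu$, draw $r$ uniformly from $[s(\mu)/2,s(\mu)]$, and then draw $y$ uniformly from $B(\mu,r)$. Let $\omega_\mu$ be the resulting density of $y$, and consider the allocator
$$\kappa(\mu)\triangleq\int g(y)\,\omega_\mu(y)\,{\rm d}y,\tag{4}$$
with $\kappa\triangleq b$ on $\operatorname{bd}\Phi$. Since $\omega_\mu$ has mean $\mu$, it follows that $\kappa(\mu)\in\Upsilon(\mu)$. Define
$$C_d\triangleq9\sqrt d+24,$$
and note that $C_6<47$.

**Proposition 3.** Let $|\cdot|$ be any seminorm on $\mathbb R^m$. If $b$ is $L$-Lipschitz with respect to the 2-norm distance, then (4) is $C_dL$-Lipschitz on $\Phi$.

*Proof.* It follows from (3) that $|g(y)-b(p(y))|\le Ls(y)$. For each boundary point $p$, we have $s(y)\le\|y-p\|$ and $\|p(y)-p\|\le2\|y-p\|$. Hence,
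$$|g(y)-b(p)|\le3L\|y-p\|.\tag{5}$$
Averaging (5) gives $|\kappa(\mu)-b(p)|\le6L\|\mu-p\|$, so $\kappa$ is continuous at the boundary.

Next, let $\mu$ and $\mu'$ be interior points, labeled so that $s\triangleq s(\mu)\le s'\triangleq s(\mu')$. Assume that $\ell\triangleq\|\mu-\mu'\|\le s$, and note that $s'\le s+\ell$. We pass from $\omega_\mu$ to $\omega_{\mu'}$ in 2 steps.

First, move the center to $\mu'$. Translating the uniform density on a ball of radius $r$ by $\ell$ changes it in $L^1$ by at most
$$\frac{\ell}{\operatorname{vol}B(0,r)}\int_{\operatorname{bd}B(0,r)}|n_1|\,{\rm d}S\le\frac{\sqrt d\,\ell}{r}.$$
The mean of $1/r$ on $[s/2,s]$ is $(2\ln2)/s<3/(2s)$.

Second, change the law of $r$. The uniform densities on $[s/2,s]$ and $[s'/2,s']$ have $L^1$ distance $4(s'-s)/s'\le4\ell/s$. Together,
$$\int|\omega_\mu-\omega_{\mu'}|\,{\rm d}y\le\Big(\tfrac32\sqrt d+4\Big)\frac\ell s.$$

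Let $p$ be a boundary point nearest to $\mu$. Both densities are supported in $B(p,2s+2\ell)$. Subtracting $b(p)$ from $g$ in (4) and using (5) yields
$$|\kappa(\mu)-\kappa(\mu')|\le C_dL\,(1+\ell/s)\,\ell.$$
The distance to the boundary has a positive minimum on each interior segment. Subdividing the segment ever more finely therefore gives the constant $C_dL$ on the interior of $\Phi$. Continuity extends it to $\Phi$. ∎

### 5.2 Near-Optimal Allocator

We use the following condition.

**Assumption 1.** For each $\mu\in\operatorname{bd}\Phi$, the set $\Upsilon(\mu)$ is a single point $b(\mu)$.

Assumption 1 holds if $\mathcal U$ is strictly convex. It also holds if $\mathcal U$ is a box and every $d$ columns of $M$ are linearly independent. In that case, a supporting normal of $\Phi$ at $\mu$ is orthogonal to at most $d-1$ columns. The other actuators are saturated, and independence determines the rest.

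More generally, Zalgaller (1972) proved that for a convex body in $\mathbb R^m$ and almost every linear subspace $N$ of a given proper dimension, each supporting translate of $N$ meets the body in one point (see Schneider, 2014, Section 2.3). Taking $N=\ker M$ shows that Assumption 1 holds for every convex body $\mathcal U$ and almost every $M$.

**Theorem 2.** Consider Example 2 with $X=\Phi$. The following statements hold:

(a) Let Assumption 1 be satisfied, and define
$$L_{\rm b}\triangleq\sup_{\substack{\mu,\mu'\in\operatorname{bd}\Phi\\ \mu\ne\mu'}}\frac{|b(\mu)-b(\mu')|}{\|\mu-\mu'\|}\in[0,\infty].$$
Then, for every rate norm,
$$L_{\rm b}\le L_{\rm p}\le L_{\rm c}\le L_{\rm s}\le C_dL_{\rm b}.$$
If $L_{\rm b}$ is finite, then the allocator (4) meets the upper bound.

(b) Let the rate norm be $\|\cdot\|$, and assume that $\dim\Upsilon(\mu)\le k$ for all $\mu\in\operatorname{bd}\Phi$. Then, $L_{\rm s}\le C_d\sqrt{2k+1}\,L_{\rm p}$.

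*Proof.* To prove (a), traverse the segment from $\mu$ to $\mu'$ at unit speed. Every lift starts at $b(\mu)$ and ends at $b(\mu')$, so $L_{\rm b}\le L_{\rm p}$. Proposition 3 gives the upper bound.

To prove (b), let $L>L_{\rm p}$ and $T>0$. Restrict the selection of Theorem 1(c) to $\operatorname{bd}\Phi$, and apply Proposition 3. Then, let $T\to\infty$ and $L\downarrow L_{\rm p}$. ∎

Under Assumption 1, the allocator (4) does not depend on the rate limits. If $L_{\rm b}$ is finite, then Proposition 3 applies to each seminorm $u\mapsto|u_i|$. Hence, one allocator is simultaneously within $C_d$ of the least worst-case rate of every individual actuator.

The next example shows that the minimum-norm QP lacks this property.

**Example 3.** Let $\mathcal U=[-1,1]^4$, $\alpha\in(0,\frac14]$, and
$$M=\begin{bmatrix}1&1&1/2&1/2\\1&-1&\alpha&-\alpha\end{bmatrix}.$$
By the optimality conditions, the entrywise saturation of $M^\top y$ is the minimum-norm input for the command that it produces. For $y=(\frac32,c)$ with $|c|\le\frac12$, this gives
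$$u=\big(1,\,1,\,\tfrac34+\alpha c,\,\tfrac34-\alpha c\big),\qquad\mu=\big(\tfrac{11}4,\,2\alpha^2c\big).$$
Thus, the QP allocator has Lipschitz constant at least $1/(2\alpha)$ in the $\infty$-norm.

On the other hand, Assumption 1 holds, and $B(0,\sqrt2)\subseteq\Phi\subseteq B(0,4)$. On each edge of $\Phi$, one actuator moves by at most 2 per unit arc length. Radial projection of $\operatorname{bd}\Phi$ onto a circle is bi-Lipschitz with constants that depend only on the 2 radii. Hence, $L_{\rm b}$ and $L_{\rm s}$ stay bounded as $\alpha\to0$, whereas the rate of the QP does not.

## 6 Value of Memory in Allocation

This section drops Assumption 1 and allows an arbitrary convex command set around the origin. The memoryless allocator is obtained by averaging the outputs of a causal allocator over random maneuvers that approach the current command.

**Theorem 3.** Consider Example 2 with any rate norm, and assume that $B(0,r_0)\subseteq X\subseteq B(0,r_1)$, where $r_0>0$. Then, for all $\varepsilon\in(0,1)$,
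$$L_{\rm s}\big((1-\varepsilon)X\big)\le12\,d\,\Big\lceil\log_2\frac{r_1}{\varepsilon r_0}\Big\rceil\,L_{\rm c}(X).$$

*Proof.* Fix a causal rule that assigns $L$-lifts. Let $N$ be the integer in the statement, and let $\rho_k\triangleq2^{-k}r_1$.

Let $\mu\in(1-\varepsilon)X$ and $y_0\triangleq0$. For $k\in\{1,\ldots,N\}$, obtain $y_k$ by rounding each coordinate of $\mu$ to one of the 2 adjacent multiples of $\rho_k/\sqrt d$. Choose the probabilities so that $\mathbb Ey_k=\mu$, and make all roundings independent. Then, $\|y_k-\mu\|\le\rho_k$ for all $k\ge0$.

Let $z_k$ be the point of $X$ nearest to $y_k$. Let $g_k(y_1,\ldots,y_k)$ be the terminal input that the rule assigns to the unit-speed polygonal path through $z_0,\ldots,z_k$. The functions $g_k$ do not depend on $\mu$. Define the finite average
$$\kappa(\mu)\triangleq\mathbb E\,g_N.$$
Since $\rho_N\le\varepsilon r_0$, we have $y_N\in(1-\varepsilon)X+\varepsilon X=X$. Thus, $Mg_N=y_N$, which implies that $\kappa(\mu)\in\Upsilon(\mu)$.

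Causality and nonexpansiveness of the projection imply that
$$|g_k-g_{k-1}|\le L\|y_k-y_{k-1}\|\le3L\rho_k\tag{6}$$
for every sequence that has positive probability under some command.

Now replace $\mu$ by $\mu'$, and let $\ell\triangleq\|\mu-\mu'\|$. The probability vector of $y_j$ changes in 1-norm by at most
$$\frac{2\sqrt d\,\|\mu-\mu'\|_1}{\rho_j}\le\frac{2d\ell}{\rho_j}.$$
Hence, the joint law of $(y_1,\ldots,y_k)$ changes by at most $\sum_{j\le k}2d\ell/\rho_j\le4d\ell/\rho_k$. Combining this with (6) shows that $\mathbb E(g_k-g_{k-1})$ changes by at most $12dL\ell$. Since $g_0$ is constant, summing over $k$ completes the proof. ∎

The next result shows that the logarithm cannot be removed. The proof is in Appendix A.

**Theorem 4.** Let $d\ge3$ and $\varepsilon\in(0,\frac14)$. There exist $m$, a compact convex set $\mathcal U\subset\mathbb R^m$, and $M\in\mathbb R^{d\times m}$ such that $\Phi=B(0,1)$ and, with individual rate limits,
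$$L_{\rm c}(\Phi)\le2,\qquad L_{\rm s}\big((1-\varepsilon)\Phi\big)\ge\frac1{66}\ln\frac1{4\varepsilon}-1.$$

Since $L_{\rm s}(\Phi)\ge L_{\rm s}((1-\varepsilon)\Phi)$, Theorem 4 also shows that no bound on $L_{\rm s}/L_{\rm p}$ in terms of $d$ alone holds for all $\mathcal U$ and $M$. Some condition such as Assumption 1 is needed.

## 7 Application to Safe Landing

Consider the architecture of Arenas-Uribe et al. (2026), with $\mathcal U$ now any compact convex set such that $\Phi\subset\mathbb R^6$ has nonempty interior.

**Corollary 1.** Let $\zeta_{\rm m},\nu_1,\ldots,\nu_m>0$. Assume that every $\zeta_{\rm m}$-Lipschitz command in $\Phi$ on a finite interval can be realized, with full preview, by an input in $\mathcal U$ whose $i$th entry is $\nu_i$-Lipschitz. Then, one memoryless allocator realizes all such commands exactly, with $u(t)\in\mathcal U$ and
$$|\dot u_i(t)|\le\tfrac{m+1}{2}\,\nu_i\quad\text{for almost all }t.$$
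If Assumption 1 is satisfied, then the factor $(m+1)/2$ can be replaced by 47.

*Proof.* Divide $u_i$ by $\nu_i$, and rescale time so that the commands are paths. Then, $L_{\rm p}\le1/\zeta_{\rm m}$. Apply (1) and Theorem 2(a). ∎

The spacecraft dynamics depend on $u$ only through $\mu$. Thus, exchanging the allocator leaves the trajectory unchanged in every gravity field, and any landing or state-constraint property of the upper layer is retained. The factor is 4 for the 7-actuator robotic lander in that article and 4.5 for its 8-thruster crewed module. For a safety filter that acts directly on the 6 forces and torques, (1) determines the best Lipschitz constant within a factor $7/2$.

Corollary 1 takes the safe command as given. It does not invoke the safety theorem of Arenas-Uribe et al. (2026), because Assumption 2 of that article fails whenever its set $\mathcal H=\{h\ge0\}$ is nonempty. That assumption requires $\partial h/\partial\mu\ne0$ on $\operatorname{bd}\mathcal H$.

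To see the failure, start at a point of $\mathcal H$, and vary only $\mu$ and the error bound $\delta$. The condition $h\ge0$ confines $\mu$ to the compact set $\Phi$. The robust glideslope barrier contains the term
$$-\sqrt{\varepsilon+\delta\|\partial\psi_1/\partial r\|^2},\qquad\|\partial\psi_1/\partial r\|\ge1-\cos\theta_{\rm gs}>0.$$
Hence, there is a largest $\delta$ at which some $\mu$ satisfies $h\ge0$. At that $\delta$, continuity forces $\max_\mu h=0$. A maximizer lies on $\operatorname{bd}\mathcal H$ and has $\partial h/\partial\mu=0$. Feasibility of the upper layer therefore needs a separate argument.

## 8 Conclusions

This article bounds the actuator rate that preview and memory can save under convex constraints. With individual rate limits, the largest possible saving lies between $m/2$ and $(m+1)/2$. For allocation over the attainable set with unique boundary realizations, it is less than 47 in 6 dimensions, for any number of actuators. In general allocation with a command margin $\varepsilon$, the saving from memory is of order $\log(1/\varepsilon)$ in the worst case. These results support the use of a memoryless lower layer, including for nonpolytopic actuator sets, but Example 3 shows that the choice of allocator matters.

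The comparisons are worst-case over all bounded-speed paths. They do not bound the saving on one particular maneuver or on a restricted family of trajectories. No claim is made about the cost of computing the feedbacks or representing $\Phi$. The example in Theorem 4 has many actuators and coupled magnitude constraints, and whether the logarithm is necessary when $\mathcal U$ is a box remains open.

## Appendix A: Proof of Theorem 4

Let $a\triangleq\sqrt\varepsilon$. Let $Z\subset B(0,1)$ be a finite set such that each $\mu\in B(0,1)$ has a nearest point $z(\mu)\in Z$ within distance $a$. Break ties by a fixed ordering. Define
$$\phi_z(\mu)\triangleq\sqrt{\|\mu-z\|^2+a^2},\qquad\Lambda\triangleq\int_0^\infty\frac{e^{-s}}{s+2a}\,{\rm d}s\ge\frac1{2e}\ln\frac1{4\varepsilon},$$
where the bound follows by integrating over $[0,1]$ only.

Let $\mathcal A$ be the set of pairs $(\mu,\pi)$ such that $\mu\in B(0,1)$, $\pi$ is a probability vector on $Z$, and
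$$\sum_{z\in Z}\frac{\pi_z}{\phi_z(\mu)}\ge\Lambda.$$
Let $\mathcal U$ be the convex hull of the compact set $\mathcal A$, and let $M(\mu,\pi)\triangleq\mu$. We use the rate norm $\max\{\|\mu\|_\infty,\|\pi\|_1\}$. Replacing $\pi$ by the list of all signed sums $\sum_z\pm\pi_z$ is a linear isometry into a space with the $\infty$-norm, so the example transfers to individual rate limits.

**Causal allocator.** Given a path $\mu$, set $\mu(t)\triangleq\mu(0)$ for $t<0$, and define
$$\pi(t)\triangleq\int_0^\infty e^{-s}\,e_{z(\mu(t-s))}\,{\rm d}s.$$
This is a probability vector that satisfies $\dot\pi=e_{z(\mu)}-\pi$ almost everywhere, so $\|\dot\pi\|_1\le2$. Moreover,
$$\phi_{z(\mu(t-s))}(\mu(t))\le s+2a,$$
which implies that $(\mu(t),\pi(t))\in\mathcal A$. Thus, $\Phi=B(0,1)$ and $L_{\rm c}(\Phi)\le2$.

**Memoryless allocators.** Let $\kappa$ be an $L$-Lipschitz selection on $(1-\varepsilon)\Phi$. Let $S^2$ be the unit sphere in the first 3 coordinates. For $p\in S^2$, let $\pi(p)$ be the second component of $\kappa((1-\varepsilon)p)$.

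Write $\kappa((1-\varepsilon)p)=\sum_j\lambda_j(\mu_j,\pi^j)$ as a convex combination of points of $\mathcal A$. Since $\|\mu_j\|\le1$,
$$\sum_j\lambda_j\|\mu_j-p\|^2\le2-2(1-\varepsilon)=2a^2.$$
Hence, the indices with $\|\mu_j-p\|\le2a$ carry weight at least $1/2$. For those indices, $\phi_z(p)\le\phi_z(\mu_j)+2a\le3\phi_z(\mu_j)$. It follows that for all $p\in S^2$,
$$\sum_z\frac{\pi_z(p)}{\phi_z(p)}\ge\frac\Lambda6.\tag{7}$$

Let $\nabla$ and $\Delta$ be the gradient and Laplacian on $S^2$. We have $\|\nabla\phi_z\|\le1$. Since $\phi_z^2=1+\|z\|^2+a^2-2p^\top z$, we also have $\Delta\phi_z^2=4p^\top z$. Using $p^\top z\ge1-\|p-z\|\ge1-\phi_z$ gives
$$\Delta\phi_z=\frac{2p^\top z-\|\nabla\phi_z\|^2}{\phi_z}\ge\frac1{\phi_z}-2.\tag{8}$$

The map $p\mapsto\pi(p)$ is $L$-Lipschitz in the 1-norm. Applying this bound in 2 orthonormal tangent directions shows that $\sum_z\|\nabla\pi_z\|\le2L$ almost everywhere. Let $\langle\cdot\rangle$ denote the mean over $S^2$. Then, (7), (8), and integration by parts yield
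$$\frac\Lambda6\le2+\Big\langle\sum_z\pi_z\Delta\phi_z\Big\rangle=2-\Big\langle\sum_z\nabla\pi_z^\top\nabla\phi_z\Big\rangle\le2+2L.$$
Therefore, $L\ge\Lambda/12-1$, and the result follows because $24e<66$. ∎
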